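\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Infinite Width Models That Forget:\\ How Much Feature Learning ADAM Can Replace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trained by SGD, an infinite-width model with frozen features needs on the order of \(d^k\) examples to learn a degree-\(k\) function of an unknown direction in \(\R^d\). A model that learns its features can do with about \(d\). It has been suggested that a better optimizer closes this gap. We determine how much of it ADAM can close. At batch size \(B\ll d\), ADAM needs \((d/B)^k\) steps, up to logarithmic factors. This holds for every rotation-invariant family of frozen features, and for arbitrary losses and step sizes of polynomial magnitude. The exponent is attained. ADAM on a frozen two-layer model finds the degree-\(k\) part of a target with a nonzero linear term in that many steps, and for explicit targets a subsequent phase of SGD drives the test error to zero. The resulting cost of \(d^k/B^{k-1}\) examples runs from the kernel rate at small batch size to the feature learning rate at \(B\approx d\). The optimizer can stand in for feature learning on these targets, but only by combining nearly \(d\) examples at once.
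\end{abstract}

\section{Introduction}

Infinite-width models in the neural tangent regime \cite{ntk} differ from practical networks in two ways. Their features never move, and they are usually trained by SGD rather than ADAM \cite{adam}. Sernau \cite{sernau} argued that the second difference matters more than is commonly thought. He introduced ADAM*, a variant of ADAM with a kernel representation, and suggested that at infinite width both variants should catch up with an unfrozen model.

There is a standard problem on which to test this. The target is a polynomial of degree \(k\) in \(u\cdot x\), with a nonzero linear term, where \(u\in\R^d\) is unknown. Kernel machines need on the order of \(d^k\) examples \cite{gmmm}. Models that train their first layer need about \(d\) \cite{bgj,losw}. Where does a frozen model trained by ADAM fall?

Existing theory doesn't say. Yang and Littwin \cite{tp4b} showed that ADAM's frozen limit is governed by a nonlinear operator rather than a kernel. The usual lower bounds confine the predictor to the span of a fixed set of functions, one per example or one per feature \cite{barron,hsu,ruiwang}. Here there are infinitely many features, and the predictor leaves the span of the kernel sections. Bounds based on the size of the weights, as in \cite{ys}, say nothing about degree \(k\) once the step sizes sum to \(d^{k/2}\). Sign descent is known to have a kernel description at batch size one \cite{malladi}, and to behave like preconditioned SGD in noise-dominated diagonal models \cite{fsl}. Both descriptions leave out the nonlinear interaction between examples.

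We show that this interaction sets the exponent. For a batch size \(B=d^b\) with \(0<b<1\), and up to logarithmic factors, the picture is as follows.

\begin{center}
\begin{tabular}{llll}
\toprule
Model and optimizer & Steps & Examples & \\
\midrule
Frozen, SGD or ADAM* & at least \(d^k/B\) & at least \(d^k\) & known argument\\
Frozen, ADAM & \((d/B)^k\) & \(d^k/B^{k-1}\) & Theorems \ref{lower}, \ref{align} and \ref{risk}\\
Unfrozen, SGD & \(d/B\) & \(d\) & known\\
\bottomrule
\end{tabular}
\end{center}

The lower bound comes from symmetry. A frozen infinite model has no preferred direction, so each update can only vary along the inputs that the optimizer still remembers. Rotation invariance has long been used for lower bounds \cite{ng}. Our contribution is to apply it to each update separately, and only then count dimensions. The argument extends to deep networks in the neural tangent limit and, under a stability assumption, to second-moment averages of any length.

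The upper bound comes from ADAM's denominator. The gradient contains a weak linear trace of \(u\), and the normalization raises that trace to every power. A related effect occurs after one large gradient step on the first layer, where the activation function supplies the powers \cite{ba,moniri}. Here the optimizer supplies them, and no feature moves.

\section{Notation: A Frozen Model and Its Optimizer}

Inputs lie on the sphere \(S\) of radius \(\sqrt d\) in \(\R^d\), with \(d\ge3\). Norms and inner products of functions on \(S\) refer to the uniform probability measure. Following \cite{sernau}, we write an infinite model as an expectation over its features,
\[
f_M(x)=\E_\omega\left[g_\omega(x)M(\omega)\right],
\]
where \(M\) is the last layer. We scale the features so that \(\E_\omega g_\omega(x)^2\le1\). Then \(|f_M(x)|\le\|M\|\), the \(L^2\) norm over \(\omega\).

We assume that the features are \emph{isotropic}: for every orthogonal matrix \(O\), the random functions \(x\mapsto g_\omega(Ox)\) and \(x\mapsto g_\omega(x)\) have the same law. This holds for a network of any depth that reads its input through a dense Gaussian layer. The simplest example is the \emph{two-layer model}, in which \(\omega\) is uniform on \(S\) and \(g_\omega(x)=\sigma(\omega\cdot x/\sqrt d)\).

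Step \(t\) uses inputs \(x_{t1},\dots,x_{tB}\). If \(r_{ti}\) is the derivative of the loss with respect to the prediction at \(x_{ti}\), the gradient is
\[
J_t(\omega)=\frac1B\sum_{i=1}^B r_{ti}\,g_\omega(x_{ti}).
\]
We call the \(r_{ti}\) residuals.

\begin{defn}[ADAM]
Given \(\beta_1,\beta_2\in[0,1)\) and \(\eps>0\), define probability weights on \(1\le s\le t\) by
\[
a_{ts}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^t},\qquad b_{ts}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^t}.
\]
Starting from zero with step sizes \(\alpha_t\), ADAM produces \(M_T=-\sum_{t\le T}\alpha_tQ_t\), where
\[
Q_t=\frac{\sum_s a_{ts}J_s}{D_t},\qquad D_t=\Big(\sum_s b_{ts}J_s^2+\eps^2\Big)^{1/2}.
\]
We write \(f_T\) for \(f_{M_T}\).
\end{defn}

As in \cite{tp4b}, we put \(\eps\) under the root. Except in Theorem \ref{long} we assume \(\beta_1^2<\beta_2\), which the default values satisfy. Then
\[
\sum_s \frac{a_{ts}^2}{b_{ts}}\le\Gamma^2:=\frac{1}{(1-\beta_2)(1-\beta_1^2/\beta_2)}.
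\]
So \(Q_t=\ell(z)/|z|\), where \(z=((\sqrt{b_{ts}}J_s)_s,\eps)\) and \(\ell\) is a linear functional of norm at most \(\Gamma\). Write \(|w|_b^2=\sum_sb_{ts}w_s^2\), and view \(Q_t\) as a function of the history \(J=(J_s)_{s\le t}\). Elementary bounds for the map \(z\mapsto z/|z|\) give
\begin{equation}\label{Q}
|Q_t|\le\Gamma,\qquad |Q_t(J)-Q_t(J')|\le\frac{2\Gamma|J-J'|_b}{D_t(J)},\qquad
\big|\nabla^jQ_t[w^1,\dots,w^j]\big|\le\frac{C_j\Gamma}{D_t^j}\prod_{i=1}^j|w^i|_b,
\end{equation}
where \(C_j\) depends only on \(j\).

\subsection{Targets and degrees}

The target is \(f_u(x)=\varphi(u\cdot x)\), where \(u\) is a uniformly random unit vector. The array of training inputs is independent of \(u\). Unless we say that the inputs are fresh, meaning independent and uniform, they may be reused in any pattern.

We need some standard facts about spherical harmonics \cite{ah}. Let \(P_j\) be the projection onto the harmonics of degree \(j\), and let \(P_{\ge k}=\sum_{j\ge k}P_j\). The rank \(N_j\) of \(P_j\) increases with \(j\), and
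\[
N_1=d,\qquad N_j\ge\binom{d-2+j}{j},\qquad N_j\sim d^j/j!\quad\text{as } d\to\infty.
\]
Let \(h_j\) be the orthonormal polynomials for the law of one coordinate of a uniform point of \(S\), with positive leading coefficients. We have \(h_1(z)=z\), and \(h_j\) tends to the normalized Hermite polynomial as \(d\to\infty\). Expand \(\varphi=\sum_j\varphi_jh_j\) and \(\sigma=\sum_j\sigma_jh_j\), and put \(Y_j(x)=h_j(u\cdot x)\). Then \(P_jf_u=\varphi_jY_j\), and
\begin{equation}\label{repro}
\langle p,Y_j\rangle=N_j^{-1/2}\,p(\sqrt d\,u)\qquad\text{for every harmonic } p \text{ of degree } j.
\end{equation}

This identity has two consequences. First, let \(W_j\) be a space of degree-\(j\) harmonics chosen independently of \(u\), with orthogonal projection \(\Pi_{W_j}\). Summing the square of \eqref{repro} over an orthonormal basis gives
\begin{equation}\label{count}
\E_u\|\Pi_{W_j}Y_j\|^2=\frac{\dim W_j}{N_j}.
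\end{equation}
Second, in the two-layer model both \(M\) and \(f_M\) are functions on \(S\), and
\begin{equation}\label{funk}
P_jf_M=\sigma_jN_j^{-1/2}P_jM.
\end{equation}

\subsection{The two known rates}

ADAM* replaces \(J_s^2\) in the denominator with its average over \(\omega\). The denominator is then a scalar. After \(n=TB\) examples, \(f_T\) lies in the span of the \(n\) functions \(\Theta(x_{ti},\cdot)\), where \(\Theta(x,x')=\E_\omega[g_\omega(x)g_\omega(x')]\). The classical dimension argument \cite{barron,hsu}, in the form \eqref{count}, gives
\[
\E\|f_T-f_u\|^2\ge(1-n/N_k)\,\|P_{\ge k}f_u\|^2 .
\]
So ADAM* needs on the order of \(d^k\) examples at every batch size, just as SGD does.

Now suppose we can train one first-layer vector \(w\), on fresh examples with \(y=f_u(x)\). SGD from zero on the loss \(-y\,w\cdot x\) makes \(w\) proportional to the average of the vectors \(yx\). That average is within mean square distance \(d\|f_u\|^2/n\) of \(\varphi_1u\). When \(\varphi_1\neq0\), the direction is found from \(n\gg d\) examples at every batch size.

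\section{A Frozen Model Only Moves Along Its Recent Inputs}

For a subspace \(V\subset\R^d\), write \(x=x_V+x_\perp\). Call a function in \(L^2(S)\) a \emph{\(V\)-function} if it depends only on \(x_V\).

\begin{lem}\label{window}
\begin{enumerate}
\item[(a)] Let \(z_1,\dots,z_L\in S\) span \(V\). If \(M(\omega)=\Phi(g_\omega(z_1),\dots,g_\omega(z_L))\) is square integrable, then \(f_M\) is a \(V\)-function.
\item[(b)] Let \(k\ge1\), and let \(V_1,\dots,V_m\) be random subspaces of dimension at most \(L\), jointly independent of \(u\). Let \(W_j\) be the span of \(P_jF\) over all \(i\) and all \(V_i\)-functions \(F\), and let \(W=\bigoplus_{j\ge k}W_j\). Then
\[
\E\|\Pi_Wf_u\|^2\le m\Big(\frac{L+k}{d-1}\Big)^k\|P_{\ge k}f_u\|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let \(O\) be orthogonal and fix \(V\) pointwise. By isotropy, \((g_\omega(Ox),g_\omega(z_1),\dots,g_\omega(z_L))\) has the same law as \((g_\omega(x),g_\omega(z_1),\dots,g_\omega(z_L))\). Hence \(f_M(Ox)=f_M(x)\). Any two points of \(S\) with the same \(x_V\) are related by such an \(O\), which proves (a).

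For (b) we may assume \(L+k<d-1\), since the claim is otherwise trivial. Let \(F\) be a \(V\)-function. Since \(P_j\) commutes with orthogonal maps, \(P_jF\) is a polynomial of degree at most \(j\) that is invariant under the orthogonal group of \(V^\perp\). It is therefore a polynomial in \(x_V\) and \(|x_\perp|^2=d-|x_V|^2\), and so a polynomial of degree at most \(j\) in \(x_V\) alone. It follows that \(\dim W_j\le m\binom{L+j}{j}\). For \(j\ge k\),
\[
\frac{\dim W_j}{N_j}\le m\prod_{i=1}^j\frac{L+i}{d-2+i}\le m\Big(\frac{L+k}{d-1}\Big)^k,
\]
because every factor is at most one. Now apply \eqref{count} in each degree.
\end{proof}

The function \(\Phi\) may depend on the labels, on the whole history of training, or even on \(u\). Only the subspaces have to be independent of \(u\). This lets us bound ADAM without ever solving its dynamics.

\begin{thm}\label{lower}
Train any isotropic frozen model by ADAM for \(T\) steps. Let the residuals and step sizes be arbitrary functions of the data and of \(u\), subject to \(|r_{ti}|\le R\) and \(\sum_t|\alpha_t|\le A\). For integers \(k,\tau\ge1\), put
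\[
\theta=\Big\lceil\frac T\tau\Big\rceil\Big(\frac{2B\tau+k}{d-1}\Big)^k,\qquad \delta=\frac{2\Gamma AR}{\eps}\,\beta_2^{\tau/2}.
\]
Then
\[
\big(\E\|f_T-f_u\|^2\big)^{1/2}\ge(1-\theta)_+^{1/2}\,\|P_{\ge k}f_u\|-\delta .
\]
In particular, fix \(k,\beta_1,\beta_2\), let \(\|f_u\|\le1\), and let \(A\), \(R\) and \(1/\eps\) be bounded by a fixed power of \(d\). If \(T(B\log d/d)^k\to0\), then
\[
\E\|f_T-f_u\|^2\ge\|P_{\ge k}f_u\|^2-o(1).
\]
\end{thm}

\begin{proof}
Let \(\tilde Q_t\) be \(Q_t\) with \(J_s\) replaced by zero for all \(s\le t-\tau\). We keep the residuals and step sizes of the actual run. The discarded weights \(b_{ts}\) sum to at most \(\beta_2^\tau\), and \(\|J_s\|\le R\). By \eqref{Q},
\[
\|Q_t-\tilde Q_t\|\le 2\Gamma R\beta_2^{\tau/2}/\eps .
\]
So the model \(\tilde f\) with last layer \(-\sum_t\alpha_t\tilde Q_t\) satisfies \(\|f_T-\tilde f\|\le\delta\).

Split the steps into \(\lceil T/\tau\rceil\) blocks of at most \(\tau\) consecutive steps. The truncated updates in one block involve at most \(2B\tau\) inputs. Let \(V_i\) be the span of these inputs for block \(i\). By Lemma \ref{window}(a), \(\tilde f\) is a sum of \(V_i\)-functions, so \(P_{\ge k}\tilde f\in W\). Therefore
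\[
\|\tilde f-f_u\|^2\ge\|P_{\ge k}f_u\|^2-\|\Pi_Wf_u\|^2 .
\]
Take expectations, and apply Lemma \ref{window}(b) and the triangle inequality. For the last statement, take \(\tau\) to be a large multiple of \(\log d\).
\end{proof}

The bound on the residuals is mild. Predictions never exceed \(\Gamma A\), so for the squared loss it is automatic when the labels are polynomially bounded. Decoupled weight decay and iterate averaging are covered too, since they only change the coefficients \(\alpha_t\).

The proof allows two further freedoms, both of which we'll use.

First, any step may be replaced by an arbitrary square integrable function of the features at the last \(\tau\) batches. Such a step needs no truncation, so its size is unrestricted. In particular, for SGD and sign descent we can take \(\tau=1\) and \(\delta=0\). More generally, an optimizer that sees \(L=B\tau\ll d\) examples at a time must process on the order of \(d^k/L^{k-1}\) of them.

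Second, we may pass the output through a \emph{degree filter} \(\sum_jc_jP_j\). This preserves \(W\), and only multiplies \(\delta\) by \(\sup_j|c_j|\).

\subsection{Training the hidden layers}

In the neural tangent limit of a multilayer perceptron every layer is trained, but its gradient features stay at their initial values. For Gaussian initialization, the limit derived by Yang and Littwin \cite{tp4b} has the form
\begin{equation}\label{deep}
f_t(x)=f_{t-1}(x)-\alpha_t\sum_{l\ge2}\E\big[g^l(x)\,Q_t^l\big]-\alpha_t\sum_{a=1}^d\E\big[x_ag^1(x)\,Q_t^{1,a}\big].
\end{equation}
Here \(g^l\) is the gradient feature of one weight in layer \(l\), and \(x_ag^1(x)\) is that of a first-layer weight attached to input coordinate \(a\). Each \(Q\) is the ADAM update computed from the corresponding feature. All the \(g^l\), including \(g^1\), are isotropic, and \(f_0\) is independent of \(u\). We take \eqref{deep} as the definition of the model, with fixed depth and with the second moments of the features bounded by a power of \(d\).

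\begin{cor}\label{alllayers}
Let \(k\ge2\), and keep the polynomial bounds of Theorem \ref{lower}. If the first layer is frozen or trained by SGD, the last statement of that theorem holds for \eqref{deep}. If the first layer is also trained by ADAM and \(T(B\log d/d)^{k-1}\to0\), then \(\E\|f_T-f_u\|^2\ge\|P_kf_u\|^2-o(1)\).
\end{cor}

The first layer is special because ADAM treats its input coordinates separately, which breaks the symmetry. This can save at most one factor of \(d/B\), up to logarithms. The proof is in the appendix, as are those of the remaining theorems.

\subsection{Lengthening the second-moment average}

Theorem \ref{lower} weakens as \(\beta_2\to1\), because the denominator then remembers many batches. One might hope to use that memory in place of a large batch. In a stable run this doesn't work.

The reason is that a long average can be imitated by a few randomly chosen terms, as in Maurey's empirical method \cite{pisier}. The random choice is independent of \(u\), so Lemma \ref{window} still applies. Write \(\bar r_t^2=B^{-1}\sum_ir_{ti}^2\).

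\begin{thm}\label{long}
Train the two-layer model by ADAM on fresh inputs, where \(\sigma\) is \(1\)-Lipschitz, \(\sigma_0=0\), and \(|\sigma_1|\) is bounded away from zero. Fix \(k\ge1\), let \(\|f_u\|\le1\), and let \(1/\eps\) be bounded by a fixed power of \(d\). Let \(\Lambda=\Lambda(d)\ge1\) and \(q=\lceil(\Lambda\log d)^4\rceil\). Take any \(\beta_1\in[0,1)\) and \(\beta_2\in[1-1/q,1)\), possibly depending on \(d\). Suppose that with probability tending to one,
\[
\sum_{t\le T}\alpha_t^2\le d^k,\qquad\text{and}\qquad \bar r_t\le\Lambda,\quad\sum_sb_{ts}\bar r_s^2\ge\Lambda^{-2}\quad\text{for all }t\le T .
\]
If \(Tq^{k+1}(B/d)^k\to0\), then \(\|f_T-f_u\|\ge\|P_{\ge k}f_u\|-o(1)\) in probability.
\end{thm}

The condition on the residuals says that they neither blow up nor vanish. For the absolute loss, whose residuals are \(\pm1\), it holds with \(\Lambda=1\). When \(\beta_2<1-1/q\) and \(\Gamma\) is polynomially bounded, Theorem \ref{lower} applies instead, with \(\tau=O(q\log d)\). So when \(\Lambda\) is polylogarithmic, such runs need \((d/B)^k\) steps up to logarithms, however \(\beta_2\) is scaled.

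\section{ADAM Attains the Bound}

Theorem \ref{lower} leaves room for a saving of \(B^{k-1}\) over kernels. We now show that ADAM achieves it.

Here is the idea. In the two-layer model, the noise in \(J_t(\omega)\) has size \(B^{-1/2}\), and its mean is roughly proportional to \(u\cdot\omega/\sqrt d\). The expected ADAM update is a function \(F\) of the ratio of the two, which is a multiple of \(\sqrt{B/d}\;u\cdot\omega\). The \(k\)th Taylor term of \(F\) is then a degree-\(k\) signal of size \((B/d)^{k/2}\). Averaging \(T\) updates leaves noise of size \(T^{-1/2}\), so the signal emerges at \(T=(d/B)^k\). The proof has to justify this expansion, and show that ADAM's two moving averages never make the Taylor coefficient vanish.

Throughout this section we use the two-layer model with fresh inputs and labels \(y=f_u(x)\). We fix \(k\ge2\), \(\beta_1\), \(\beta_2\), and the coefficients of \(\varphi=\sum_{j=1}^k\varphi_jh_j\), with \(\varphi_1\ne0\). The activation may depend on \(d\), provided it obeys a fixed polynomial growth bound and converges locally uniformly to a continuous function \(\bar\sigma\). Then \(\sigma_j\) tends to the Hermite coefficient \(\bar\sigma_j\) of \(\bar\sigma\), and we assume \(\bar\sigma_1\ne0\). Finally, for some fixed \(C\), we let \(d\to\infty\) with
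\begin{equation}\label{regime}
B\to\infty,\qquad B\le d/\log d,\qquad d^{-C}\le\eps\le1/d,\qquad T(B/d)^k\to\infty .
\end{equation}

\begin{thm}\label{align}
Fix \(\kappa\in\R\), and run ADAM for \(T\) steps with constant step size \(\alpha\) on the linear loss \(-(y+\kappa/\sqrt B)f(x)\). There are constants \(\gamma_1,\dots,\gamma_k\) such that, for every \(u\) and \(1\le j\le k\),
\[
P_jf_T=\alpha T\Big(\frac{\sqrt B}{d}\Big)^j\big(\bar\sigma_j\gamma_jY_j+e_j\big),\qquad\E\|e_j\|^2\to0 .
\]
If \(\kappa=0\), then \(\gamma_j\ne0\) for every odd \(j\). If \(\bar\sigma_0\ne0\), then for every sufficiently small \(\kappa\ne0\) all the \(\gamma_j\) are nonzero.
\end{thm}

Whenever \(\bar\sigma_j\gamma_j\neq0\), the degree-\(j\) part of the model lines up with \(Y_j\). The small label shift \(\kappa\) is only needed for even degrees.

The theorem also describes the start of training under the squared loss with the same labels. The residuals for the two losses differ by at most \(\Gamma|\alpha|T\). By \eqref{Q}, the conclusion is unchanged if \(|\alpha|T\le d^{-C'}\) for a large enough constant \(C'\).

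The degrees come out at different scales. Suppose \(\bar\sigma_j\gamma_j\ne0\) whenever \(\varphi_j\neq0\), and take \(\alpha=1/T\). Use the degree filter with \(c_j=\varphi_j(d/\sqrt B)^j/(\bar\sigma_j\gamma_j)\) on those degrees and \(c_j=0\) on the others. It turns \(f_T\) into a predictor with vanishing error. This filter is linear, depends on neither \(u\) nor the data, and is covered by Theorem \ref{lower}. So the exponent is sharp for all these polynomial targets.

For some targets we can do without the filter, and let ordinary training correct the scales.

\begin{thm}\label{risk}
Let \(k\ge3\) be odd and \(f_u=\varphi_1Y_1+\varphi_kY_k\). Suppose that \(\bar\sigma_k\ne0\), and that \(\sigma_j=0\) for \(j=0\) and for \(1<j<k\). Run \(T\) steps of ADAM as in Theorem \ref{align}, with \(\kappa=0\) and
\[
\alpha=\frac{\varphi_k}{\bar\sigma_k\gamma_kT}\Big(\frac d{\sqrt B}\Big)^k .
\]
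Then run \(\lceil2kT\log d\rceil\) steps of SGD on the last layer, with loss \(\frac12(f(x)-y)^2\), batch size \(B\) and step size \(d/(\sigma_1^2T)\). For every \(u\), the final model \(f\) satisfies \(\E\|f-f_u\|^2\to0\).
\end{thm}

For any odd \(k\) we can take \(\sigma=(h_1+h_k)/\sqrt2\). For \(k=3\) we can take \(\sigma=\tanh\), since \(\sqrt6\,\bar\sigma_3=\mathrm{Cov}(\tanh'(G),G^2)<0\) for a standard Gaussian \(G\). The step size \(\alpha\) is positive for one of the two signs of \(\varphi_k\). For \(\tanh\) it is positive when \(\varphi_1\varphi_3>0\).

Both phases are covered by Theorem \ref{lower}. When \(\varphi_k\neq0\) and \(B=d^b\) with \(0<b<1\), it follows that
\[
d^{\,k-(k-1)b+o(1)}
\]
examples are necessary and sufficient. At \(B=d/\log d\), a model whose features never move learns these targets from \(O(d\log^{k+1}d)\) examples. ADAM* on the same features needs on the order of \(d^k\). Averaging the denominator over the width gives a kernel representation, but it removes all of this gain.

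\section{What the Results Leave Open}

The upper bounds use a linear loss for the ADAM phase, and scalars tuned to \(\varphi\), though not to \(u\). They show that the exponent in Theorem \ref{lower} cannot be improved. They do not show that untuned ADAM on the squared loss reaches small test error at this rate. We also don't know whether ADAM on the first layer can gain the extra factor that Corollary \ref{alllayers} allows.

All the results concern infinite width and features that read the raw input. The transformer in the experiments of \cite{sernau} has trainable layers ahead of its frozen blocks. Those layers can store a direction for the whole of training, so Lemma \ref{window} does not apply to it.

\appendix
\section{Appendix}

Below, \(c\) and \(C\) are positive constants that do not depend on \(d\) and may change from line to line. We always take \(d\) large.

\begin{proof}[Proof of Corollary \ref{alllayers}]
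Truncate each ADAM update to its last \(\tau=O(\log d)\) batches. The update \(Q^{1,a}_t\) is an ADAM update for the isotropic feature \(g^1\), with residuals \(r_{ti}(x_{ti})_a\) of size at most \(R\sqrt d\). All quantities are polynomially bounded, so as in Theorem \ref{lower} the total truncation error is \(o(1)\).

Let \(V\) be the span of the \(L\le2B\tau\) inputs belonging to one block of steps. By Lemma \ref{window}(a), the layers \(l\ge2\) contribute \(V\)-functions. An SGD step on the first layer contributes a combination of the functions \((x\cdot x_{ti})\E[g^1(x)g^1(x_{ti})]\), which are also \(V\)-functions. The initial function \(f_0\) adds one dimension to each \(W_j\). The first claim now follows as in Theorem \ref{lower}.

An ADAM step on the first layer contributes a sum of terms \((w\cdot x)F(x)\), where \(F\) is a \(V\)-function. The part of \(w\) in \(V\) gives another \(V\)-function, so suppose \(w\perp V\). The kernel of \(P_k\) is a polynomial of degree \(k\) in \(x\cdot x'=x_V\cdot x'_V+x_\perp\cdot x'_\perp\). Given \(x'_V\), the vector \(x'_\perp\) is uniform on a sphere in \(V^\perp\). So the conditional mean of \((x_\perp\cdot x'_\perp)^i(w\cdot x')\) is zero for even \(i\), and a multiple of \((d-|x_V|^2)^{(i-1)/2}(w\cdot x)\) for odd \(i\).

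It follows that \(P_k[(w\cdot x)F]\) is \(w\cdot x\) times a polynomial of degree at most \(k-1\) in \(x_V\). Each block therefore adds at most
\[
\binom{L+k}{k}+d\binom{L+k-1}{k-1}\le CdL^{k-1}
\]
dimensions in degree \(k\), in a space independent of \(u\). The total is \(o(N_k)\), and \eqref{count} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{long}]
The hypothesis on \(T\) implies \(qB\le d\) and \(T\le d^k\). We use three standard facts.
\begin{itemize}
\item A \(1\)-Lipschitz function on \(S\) deviates from its mean by more than \(z\) with probability at most \(2e^{-cz^2}\) (L\'evy's inequality).
\item If \(B=o(d)\), the matrix formed by \(B\) independent uniform points of \(S\) has all \(B\) singular values in \([\sqrt d/2,2\sqrt d]\), with probability at least \(1-2e^{-cd}\) \cite{vershynin}.
\item If independent positive semidefinite \(d\times d\) matrices have norms at most \(\lambda\) and their means sum to \(I\), their sum has norm at most \(C(1+\lambda\log d)\), with probability at least \(1-d^{-k-1}\) \cite{tropp}.
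\end{itemize}
Let \(\Sigma_s=B^{-1}\sum_ix_{si}x_{si}^\top\). For \(t>q\) we have \(b_{ts}\le(1-\beta_2)+1/t\le2/q\). So with probability tending to one, the singular value bound holds for every batch, and
\[
\Big\|\sum_sb_{ts}\Sigma_s\Big\|_{\rm op}\le\frac{Cd\log d}{qB}\qquad\text{for all } q<t\le T.
\]
Fix a run in which these bounds and the hypotheses of the theorem hold.

\emph{The denominator has a small range.} By Cauchy--Schwarz,
\[
|J_s(\omega)-J_s(\omega')|^2\le\Lambda^2\,(\omega-\omega')^\top\Sigma_s(\omega-\omega')/d .
\]
So \(J_s\) is \(2\Lambda/\sqrt B\)-Lipschitz, and it has mean zero because \(\sigma_0=0\). For \(t>q\), the function \(|J|_b\) has squared Lipschitz constant at most \(C\Lambda^2\log d/(qB)\le C/(\Lambda^2B\log^3d)\). On the other hand,
\[
\|J_s\|^2\ge\|P_1J_s\|^2=\frac{\sigma_1^2}{B^2d}\Big|\sum_ir_{si}x_{si}\Big|^2\ge\frac{\sigma_1^2\bar r_s^2}{4B},
\]
so \(\E_\omega|J|_b^2\ge c/(\Lambda^2B)\). By L\'evy's inequality and a union bound, outside a set of \(\omega\) of measure \(e^{-c\log^2d}\) we have
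\[
|J_s|\le\frac{\Lambda\log d}{\sqrt B}\quad(s\le T),\qquad D_t^2\ge\frac{c}{\Lambda^2B}+\eps^2\quad(q<t\le T).
\]
Call such \(\omega\) good. With \(K=\Lambda^2\log^2d/B+\eps^2\), a good \(\omega\) satisfies \(c\log^2d/q\le D_t^2/K\le1\).

\emph{Sampling the past.} Write \((1-z)^{-1/2}=\sum_ic_iz^i\), where \(0<c_i\le(i+1)^{-1/2}\). For each \(t>q\), draw an index \(s_0\) from the weights \(a_{t\cdot}\) and indices \(s_1,\dots,s_q\) from the weights \(b_{t\cdot}\). All draws are independent of each other and of the run. Let \(\E_*\) denote expectation over them. Let \(\bar J_s\) be \(J_s\) clipped at \(\pm\Lambda\log d/\sqrt B\), and set
\[
\tilde Q_t=\frac{\bar J_{s_0}}{\sqrt K}\sum_{i=0}^qc_i\prod_{l=1}^i\Big(1-\frac{\bar J_{s_l}^2+\eps^2}{K}\Big).
\]
Then \(|\tilde Q_t|\le2\sqrt{q+1}\). For good \(\omega\), \(\E_*\tilde Q_t\) is the series for \(Q_t\) in powers of \(z=1-D_t^2/K\), cut off at order \(q\). The error is at most \(\sum_{i>q}z^i\le Cqe^{-c\log^2d}\). For the other \(\omega\) we use \(|Q_t|\le2\Lambda\sqrt d/\eps\).

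Put \(\tilde Q_t=Q_t\) for \(t\le q\). Let \(\tilde f\) be the model with last layer \(-\sum_t\alpha_t\tilde Q_t\), and let \(\bar f=\E_*\tilde f\). Since \(\sum_t|\alpha_t|\le d^k\), the preceding bounds give \(\|f_T-\bar f\|=o(1)\).

\emph{Counting dimensions.} Each \(\tilde Q_t\) involves at most \(B(q+1)\) inputs, chosen independently of \(u\). Let \(W\) be the corresponding space from Lemma \ref{window}, and let \(\eta^2=\E_*\|\Pi_Wf_u\|^2\). Averaging over all runs, the lemma gives \(q\,\E\eta^2\le CTq^{k+1}(B/d)^k\to0\).

Write \(P=P_{\ge k}\). By \eqref{funk}, \(\|Pf_M\|^2\le\|M\|^2/N_k\). The \(\tilde Q_t\) are independent under \(\E_*\), so
\[
\E_*\|P\tilde f\|^2\le\|P\bar f\|^2+\frac{4(q+1)}{N_k}\sum_t\alpha_t^2\le\|P\bar f\|^2+Cq .
\]
Since \(P\tilde f\in W\), Cauchy--Schwarz gives
\[
\langle P\bar f,f_u\rangle=\E_*\langle P\tilde f,\Pi_Wf_u\rangle\le\eta\big(\|P\bar f\|+C\sqrt q\big).
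\]
Expanding the square, we get \(\|P\bar f-Pf_u\|^2\ge\|Pf_u\|^2-\eta^2-C\eta\sqrt q\). The last two terms tend to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{align}]
Let \(Z_s=-\sqrt BJ_s\). In this proof, \(Q_t\) and \(D_t\) are evaluated at \(Z\), with \(\eps\) replaced by \(\eps'=\eps\sqrt B\to0\). The update is odd and invariant under this rescaling, so
\[
\bar M:=\frac{M_T}{\alpha T}=\frac1T\sum_{t\le T}Q_t .
\]

\emph{Reduction to one variable.} Fix \(\omega\) and let \(\rho=u\cdot\omega/\sqrt d\). Let \(\xi,\xi'\) be the first two coordinates of a uniform point of \(S\), and put
\[
X(\rho)=\varphi\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big)\,\sigma(\xi),\qquad\mu(\rho)=\E X(\rho).
\]
By rotation invariance of the inputs, the \(Z_s\) are distributed as the independent sums
\[
Z_s(\rho)=\frac1{\sqrt B}\sum_{i=1}^B\Big(X_{si}(\rho)+\frac{\kappa}{\sqrt B}\,\sigma(\xi_{si})\Big),
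\]
built from independent copies of \((\xi,\xi')\). For \(|\rho|\le1/2\), each moment of \(X\) and of its first \(k\) derivatives in \(\rho\) is bounded uniformly in \(d\). These derivatives fall on \(\varphi\) only, so \(\sigma\) need not be smooth.

By \eqref{repro}, \(\mu(\rho)=\sum_{j=1}^k\varphi_j\sigma_jN_j^{-1/2}h_j(\sqrt d\rho)\). Since \(B=o(d)\),
\begin{equation}\label{mu}
\sqrt B\,\mu(\rho)\to0\quad\text{and}\quad\mu'(\rho)\to\varphi_1\bar\sigma_1\qquad\text{when }\rho=O(d^{-1/2}).
\end{equation}
The pair \((\xi,\xi')\) converges in law to two independent standard Gaussians. So along any sequence with \(d\to\infty\) and \(\rho\to0\),
\[
\mathrm{Var}\,X(\rho)\to\nu^2:=\Big(\sum_j\varphi_j^2\Big)\,\E\bar\sigma(G)^2>0 .
\]
In particular there is a fixed \(\rho_0\in(0,1/2]\) such that the summands of \(Z_s\) have variance at least \(\nu^2/4\) for \(|\rho|\le\rho_0\).

\emph{The denominator is rarely small.} For \(|\rho|\le\rho_0\), the Berry--Esseen theorem gives \(\Pr(|Z_s|\le\eta)\le C(\eta+B^{-1/2})\). Choose a constant \(\eta>0\) for which this is at most \(\beta_2^k/2\). If \(|Z_{t-i}|>\eta\), then \(D_t^2\ge(1-\beta_2)\beta_2^i\eta^2\). Splitting according to the smallest such \(i\),
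\[
\E D_t^{-2k}\le\sum_{i\ge0}\Big(\frac{\beta_2^k}{2}\Big)^i\big((1-\beta_2)\beta_2^i\eta^2\big)^{-k}+2^{-t}(\eps')^{-2k}.
\]
Hence there is \(t_0=O(\log d)\), with \(t_0\to\infty\), such that
\begin{equation}\label{neg}
\E D_t^{-2k}\le C\qquad\text{for }t\ge t_0,\ |\rho|\le\rho_0 .
\end{equation}

\emph{The noise.} Let \(\psi_t(\rho)=\E Q_t\) and \(\psi=T^{-1}\sum_{t_0\le t\le T}\psi_t\). Suppose \(|\rho|\le\rho_0\), and replace one \(Z_s\) by an independent copy \(Z_s^*\). By \eqref{Q}, for \(t\ge s\) this changes \(Q_t\) by at most \(2\Gamma\beta_2^{(t-s)/2}|Z_s-Z_s^*|/D_t\). The difference \(Z_s-Z_s^*\) has a bounded fourth moment. So by \eqref{neg} and Cauchy--Schwarz, \(\sum_{t\ge t_0}Q_t\) changes by \(O(1)\) in \(L^2\). The Efron--Stein inequality bounds the variance of this sum by \(CT\).

The steps before \(t_0\) contribute at most \(\Gamma t_0/T\le CT^{-1/2}\) to \(\bar M\), because \eqref{regime} implies \(T\ge\log^2d\). The set of \(\omega\) with \(|\rho|>\rho_0\) has measure at most \(2e^{-cd}\), and \(|\bar M|,|\psi|\le\Gamma\) everywhere. Viewing \(\psi\) as a function of \(\omega\), we conclude that
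\begin{equation}\label{noise}
\E\|\bar M-\psi\|^2\le C/T+Ce^{-cd}=o\big((B/d)^k\big).
\end{equation}

\emph{Derivatives of the mean.} Let \(1\le j\le k\), \(t\ge t_0\) and \(|\rho|\le\rho_0\). For fixed \(d\) the integrand in \(\psi_t\) has bounded derivatives, so we may differentiate under the expectation. By the chain rule, \(\psi_t^{(j)}\) is a sum of terms
\[
\E\,\nabla^mQ_t\big[Z^{(l_1)},\dots,Z^{(l_m)}\big],
\]
one for each partition of \(\{1,\dots,j\}\), where \(l_1,\dots,l_m\) are the sizes of its parts.

Since the \(b_{ts}\) are probability weights, each \(|Z^{(l)}|_b\) is \(O(\sqrt B)\) in every \(L^p\) with \(p<\infty\). By \eqref{Q}, \eqref{neg} and H\"older's inequality, the terms with \(m<j\) are \(O(B^{(j-1)/2})\). In the remaining term every argument is \(Z'\). Each \(Z'_s-\sqrt B\mu'(\rho)\) is a normalized sum of independent centered variables, so \(|Z'-\sqrt B\mu'(\rho)\one|_b\) is \(O(1)\) in every such \(L^p\). Therefore, uniformly in \(t\) and \(\rho\),
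\begin{equation}\label{deriv}
B^{-j/2}\psi_t^{(j)}(\rho)=\mu'(\rho)^j\;\E\,\nabla^jQ_t[\one,\dots,\one]+O(B^{-1/2}),
\end{equation}
and the right side is bounded.

Now let \(\rho=O(d^{-1/2})\). The quantity \(\nabla^jQ_t[\one,\dots,\one]\) is the \(j\)th derivative at \(z=0\) of
\[
\frac{\sum_sa_{ts}Z_s+z}{\big(D_t^2+2z\sum_sb_{ts}Z_s+z^2\big)^{1/2}} .
\]
It is thus a fixed function of the triple \((\sum_sa_{ts}Z_s,\sum_sb_{ts}Z_s,D_t^2)\), continuous where \(D_t>0\). By \eqref{mu} and the central limit theorem, \(Z_s\) converges in law to \(N(\kappa\bar\sigma_0,\nu^2)\), with bounded second moment. The weights decay geometrically, so the triple converges in law to its counterpart for an infinite Gaussian history with \(\eps'=0\). Uniform integrability follows from \eqref{Q} and \eqref{neg}.

To name the limit, let \(G_0,G_1,\dots\) be independent standard Gaussians, let \(a_i=(1-\beta_1)\beta_1^i\) and \(b_i=(1-\beta_2)\beta_2^i\), and define
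\[
F(z)=\E\,\frac{\sum_ia_i(z+G_i)}{\big(\sum_ib_i(z+G_i)^2\big)^{1/2}} .
\]
The argument for \eqref{neg} bounds every negative moment of this denominator uniformly in \(z\), so \(F\) may be differentiated under the expectation. We have shown that
\begin{equation}\label{gamma}
B^{-j/2}\psi_t^{(j)}(\rho)\to\gamma_j:=\Big(\frac{\varphi_1\bar\sigma_1}{\nu}\Big)^jF^{(j)}\Big(\frac{\kappa\bar\sigma_0}{\nu}\Big).
\end{equation}
This holds along every sequence with \(t\ge t_0\) and \(\rho=O(d^{-1/2})\), so it holds uniformly over such \(t\) and \(\rho\). Since \(t_0/T\to0\), it also holds for \(\psi\).

\emph{The constants do not vanish.} For \(Z\sim N(z,1)\) and \(\lambda>0\),
\[
\E e^{-\lambda Z^2}=\frac{e^{-\lambda z^2/(1+2\lambda)}}{\sqrt{1+2\lambda}},\qquad\E\big[Ze^{-\lambda Z^2}\big]=\frac{z}{1+2\lambda}\,\E e^{-\lambda Z^2}.
\]
Insert \(v^{-1/2}=\int_0^\infty(\pi\lambda)^{-1/2}e^{-\lambda v}\,d\lambda\) into the definition of \(F\). Fubini's theorem applies because the ratio is bounded by \(\Gamma\). By independence,
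\[
F(z)=z\int_0^\infty e^{-z^2p(\lambda)}\,w(\lambda)\,d\lambda,
\]
where
\[
p(\lambda)=\sum_i\frac{\lambda b_i}{1+2\lambda b_i},\qquad
w(\lambda)=\frac1{\sqrt{\pi\lambda}}\Big(\sum_i\frac{a_i}{1+2\lambda b_i}\Big)\prod_l(1+2\lambda b_l)^{-1/2}.
\]
Here \(0<p(\lambda)\le\lambda\) and \(w(\lambda)>0\). Every \(b_l\) is positive, so \(w\) decays faster than any power of \(\lambda\). Differentiating under the integral,
\[
F^{(2i)}(0)=0,\qquad F^{(2i+1)}(0)=(-1)^i\,\frac{(2i+1)!}{i!}\int_0^\infty p(\lambda)^iw(\lambda)\,d\lambda\ne0 .
\]
So the odd derivatives of \(F\) are nonzero at the origin, and the even derivatives have simple zeros there. This proves both claims about the \(\gamma_j\).

\emph{Projecting onto degree \(j\).} Let \(\Delta_j\) be \(\psi\) minus its Taylor polynomial of degree \(j-1\) at \(\rho=0\). By \eqref{deriv}, \(|\Delta_j(\rho)|\le CB^{j/2}|\rho|^j\) for \(|\rho|\le\rho_0\). The same bound holds for \(\rho_0<|\rho|\le1\), because \(|\psi|\le\Gamma\) and the Taylor coefficients are \(O(B^{(j-1)/2})\). So the function
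\[
z\mapsto(d/B)^{j/2}\Delta_j(z/\sqrt d)
\]
is bounded by \(C|z|^j\), and by \eqref{gamma} it converges locally uniformly to \(\gamma_jz^j/j!\).

Put \(z=u\cdot\omega\). Polynomials of degree less than \(j\) are annihilated by \(P_{\ge j}\), and \(\E[z^jh_j(z)]\to\sqrt{j!}\). Hence
\begin{equation}\label{proj}
\|P_{\ge j}\psi\|\le C(B/d)^{j/2},\qquad(d/B)^{j/2}\langle\psi,Y_j\rangle\to\gamma_j/\sqrt{j!}\,.
\end{equation}
Since \(\psi\) depends only on \(u\cdot\omega\), \(P_j\psi\) is a multiple of \(Y_j\). With \eqref{noise}, this shows that \((d/B)^{j/2}P_j\bar M-\gamma_jY_j/\sqrt{j!}\) tends to zero in mean square. The theorem follows from \eqref{funk} and \(N_j\sim d^j/j!\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{risk}]
Let \(e\) be the current model minus \(f_u\). By \eqref{funk}, \(e\) only ever has components in degree \(1\) and in degrees at least \(k\). After \(n\) steps of SGD, let
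\[
U_n=\E\|P_1e\|^2,\qquad V_n=\E\|P_{\ge k}e\|^2 .
\]

We first bound these at the end of the ADAM phase. We have \((\alpha T)^2\le C(d^2/B)^k\). Theorem \ref{align} gives \(U_0\le C(d^2/B)^{k-1}\) and, by the choice of \(\alpha\), \(\E\|P_ke\|^2\to0\). For the higher degrees, \eqref{funk}, \eqref{noise} and \eqref{proj} give
\[
\E\|P_{\ge k+1}e\|^2\le\frac{(\alpha T)^2}{N_{k+1}}\,\E\|P_{\ge k}\bar M\|^2\le C\Big(\frac{d^2}B\Big)^kd^{-k-1}\Big(\frac Bd\Big)^k=\frac Cd .
\]
So \(V_0\to0\). It remains to show that SGD removes the large linear error without spoiling the higher degrees.

With \(\eta=d/(\sigma_1^2T)\), one step replaces \(e\) by \(e-\frac\eta B\sum_ie(x_i)\Theta(x_i,\cdot)\). By \eqref{funk}, its conditional mean multiplies \(P_je\) by \(1-\eta\sigma_j^2/N_j\). This factor equals \(1-1/T\) for \(j=1\) and lies in \([0,1]\) for \(j\ge k\). Also \(\|P_j\Theta(x,\cdot)\|^2=\sigma_j^4/N_j\) for every \(x\), so the conditional variance in degree \(j\) is at most \(\eta^2\sigma_j^4\|e\|^2/(BN_j)\). Therefore
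\begin{align*}
U_{n+1}&\le\Big(1-\frac1T\Big)^2U_n+\frac{d}{BT^2}(U_n+V_n),\\
V_{n+1}&\le V_n+\frac{Cd^{2-k}}{BT^2}(U_n+V_n).
\end{align*}

Let \(T'=\lceil2kT\log d\rceil\), \(V^*=\max_{n\le T'}V_n\) and \(\zeta=d/(BT)\). By \eqref{regime}, \(\zeta\to0\). The first recursion then gives \(U_{n+1}\le(1-1/T)U_n+\zeta V^*/T\), and so
\[
U_n\le(1-1/T)^nU_0+\zeta V^* .
\]
Summing the second recursion,
\[
V^*\le V_0+\frac{Cd^{2-k}}{BT^2}\big(TU_0+2T'V^*\big)\le V_0+\frac CT\Big(\frac dB\Big)^k+\frac{Cd^{2-k}\log d}{BT}\,V^* .
\]
The first two terms on the right tend to zero, and so does the coefficient of \(V^*\). Hence \(V^*\to0\). Finally, \(U_{T'}\le d^{-2k}U_0+\zeta V^*\to0\).
\end{proof}

\end{document}
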